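# Breakdown of the replica-symmetric characteristic function for smoothed eigenvalue counts in the bulk of Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the replica-symmetric method gives the correct characteristic function $\mathcal G_N(\mu,\eta)$ of the number of eigenvalues in an interval, with the regulariser $\eta$ kept finite. For the GOE ($\beta=1$) and the GUE ($\beta=2$), a fixed interval $[a,b]\subset(-2,2)$, fixed real $\mu$ and $1/N\ll\eta\ll1$, we prove an asymptotic formula with explicit constants. If $|\mu|\le\pi$, the replica-symmetric Gaussian is asymptotically exact throughout this range. If $|\mu|>\pi$ and $\eta=t\ln N/N$, it is asymptotically exact if and only if $t\ge 2(|\mu|/\pi-1)/\big(\beta\sqrt{4-\max(a^2,b^2)}\big)$. Below this threshold it is too small by a power of $N$, and each endpoint of the interval goes through a finite sequence of first-order transitions.

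## 1. Introduction

The number of eigenvalues in an interval is a basic measure of the rigidity of a random spectrum [2]. The replica method reaches this number through the phases of characteristic polynomials, evaluated at a small distance $\eta$ from the real axis [3]. Its attraction is that it needs no joint eigenvalue density, so it also applies to sparse matrices [4].

Metz [1] tested the method on the Gaussian orthogonal and unitary ensembles (GOE and GUE). At finite $\eta$, the replica-symmetric saddle point and its quadratic fluctuations give a characteristic function that is Gaussian in the counting field $\mu$. Sending $\eta$ to zero and cutting off a divergent series, he recovered the logarithmic growth of the variance but not its constant term, and he attributed the discrepancy to replica symmetry breaking. This leaves open how small $\eta$ can be made before the Gaussian itself becomes wrong. The obvious guess is the level spacing, $\eta\sim1/N$.

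For fixed $\eta$ the Gaussian is correct, by Johansson's theorem [5]. Central limit theorems hold at mesoscopic scales [6], as do estimates of real exponential moments [7]. These results do not settle the question, because at real $\mu$ the characteristic function is a negative power of $N$ produced by cancellations. At $\eta=0$ one enters the theory of Fisher–Hartwig singularities, where different branches compete [8, 9]; recent results for all circular $\beta$-ensembles cover jumps of small strength [10]. The passage from a smooth symbol to a singular one is known for a Toeplitz determinant with a single singularity [11], where there is no such competition.

The closest earlier work is that of Ivanov and Levkivskyi [12] on free fermions, the local limit of the GUE. They conjectured that the branches survive the smoothing of the interval, tested this numerically for $0\le\mu\le2\pi$, and calculated the secondary branch at $\mu=2\pi$. They also observed that this branch should eventually dominate when $\mu>\pi$. The first of our transitions for $\beta=2$ can be anticipated from their picture.

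In this work we obtain the asymptotics of the characteristic function for both ensembles and every fixed real $\mu$, when $-2<a<b<2$ are fixed and $1/N\ll\eta\ll1$. The full result is eq. (34). It implies that, for $\eta=t\ln N/N$ with $t>0$ and $\nu=|\mu|/2\pi$,

$$
\lim_{N\to\infty}\frac{\ln|\mathcal G_N(\mu,\eta)|}{\ln N}=-\sum_{c=a,b}\ \min_{k=0,1,2,\dots}\left[\frac2\beta(\nu-k)^2+kt\sqrt{4-c^2}\right].\tag{1}
$$

Replica symmetry corresponds to $k=0$. For $|\mu|>\pi$ it therefore fails while the smoothing still extends over a diverging number of levels. We call the terms with $k\ge1$ symmetry-breaking, by analogy with the saddle points of Kamenev and Mézard [13], but the proof uses no replicas. It starts from averages of ratios of characteristic polynomials [14, 15] and leads to a Fredholm determinant in the spirit of the Borodin–Okounkov formula [16].

Section 2 defines the observable. Section 3 factorises its characteristic function at finite $N$, and sections 4 and 5 evaluate the two factors. Section 6 states the result and derives its consequences. The last section discusses the limits of the analysis.

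## 2. The smoothed number of eigenvalues inside an interval

Let $M$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with density proportional to $\exp(-\beta N\,\mathrm{Tr}M^2/4)$. Its eigenvalues $\lambda_j$ have limiting density $\rho(x)=\sqrt{4-x^2}/2\pi$. Fix $-2<a<b<2$ and put $z_c=c+i\eta$ for $c=a,b$. At finite $\eta$, the determinant representation of [1], with the logarithm taken eigenvalue by eigenvalue, is

$$
I_{N,\eta}=\sum_jH(\lambda_j),\qquad H(\lambda)=\frac1\pi\int_a^b\frac{\eta\,dx}{(x-\lambda)^2+\eta^2}.\tag{2}
$$

By complex conjugation we may take $\mu=2\pi\nu>0$. Writing $\mathcal G[f]=\langle\prod_jf(\lambda_j)\rangle$, we have

$$
\mathcal G_N(\mu,\eta)=\langle e^{i\mu I_{N,\eta}}\rangle=\mathcal G[f],\qquad f(\lambda)=\left(\frac{\lambda-z_a}{\lambda-z_b}\right)^{\nu}\left(\frac{\lambda-\bar z_b}{\lambda-\bar z_a}\right)^{\nu}.\tag{3}
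$$

Let $g(z)=\int\ln(z-\lambda)\rho(\lambda)d\lambda$ and $m=g'$, so that $m+1/m=z$ and $|m|<1$. For $f=\prod_j(\lambda-z_j)^{\nu_j}$, with exponents summing to zero in each half-plane, define

$$
\mathcal G^{\rm RS}[f]=\prod_j\left[e^{Ng(z_j)}(1-m_j^2)^{1/\beta-1/2}\right]^{\nu_j}\prod_{j,k}(1-m_jm_k)^{-\nu_j\nu_k/\beta},\qquad m_j=m(z_j).\tag{4}
$$

For the function (3) this is the replica-symmetric result of [1], namely $\mathcal G^{\rm RS}_N=\exp(i\mu\mathcal M-\mu^2\mathcal V/2)$ with

$$
\mathcal M=N\!\int\! H\rho+\frac{2-\beta}{2\pi}\arg\frac{1-m_a^2}{1-m_b^2},\qquad \mathcal V=\frac{2}{\beta\pi^2}\sum_{n\ge1}\frac{[\mathrm{Im}(m_a^n-m_b^n)]^2}{n}.\tag{5}
$$

We parametrise $x=2\sin\theta$ and set

$$
p(x)=\pi\int_{-2}^x\rho=\frac\pi2+\theta+\frac12\sin2\theta .\tag{6}
$$

The result will involve the quantities

$$
\begin{gathered}
s_c=2N\eta\cos\theta_c,\qquad \mathcal N_c=8N\cos^3\theta_c,\qquad \phi_c=2Np(c)-(2-\beta)\theta_c,\\
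R=\frac{\sin\frac12(\theta_b-\theta_a)}{\cos\frac12(\theta_a+\theta_b)}.
\end{gathered}\tag{7}
$$

All asymptotic statements refer to $\eta\to0$ and $N\eta\to\infty$. The bounds are uniform for bounded $\nu$, and for $(a,b)$ in compact subsets of $\{-2<a<b<2\}$.

## 3. An exact representation at finite $N$

### 3.1. Ratios of characteristic polynomials

We first take $f$ rational. The averages are then known [14, 15], but we derive them in the form we need. For the GOE we use the operator calculus of [17].

Let $w(x)=e^{-Nx^2/4}$, and let $\psi_n$ be the orthonormal Hermite functions, equal to $w$ times a polynomial with positive leading coefficient. Let $V$ be the span of $\psi_0,\dots,\psi_{N-1}$, and let $\Pi^\perp$ project onto its orthogonal complement. For non-real $y$ put

$$
r_y(x)=\frac{w(x)}{w(y)(y-x)},\qquad \chi_n(y)=\int\psi_nr_y .
$$

Since $\partial_yr_y+\partial_xr_y$ is a multiple of $w$, the pair $(\chi_N,\chi_{N-1})$ solves the same system as $(\psi_N,\psi_{N-1})$:

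$$
\psi_N'=N\psi_{N-1}-\tfrac12Nx\psi_N,\qquad \psi_{N-1}'=\tfrac12Nx\psi_{N-1}-N\psi_N .
$$

For $n=N-1,N$ and $\sigma=\pm$, the functions $\psi_n^\sigma=i\sigma\chi_n/2\pi$, defined on the half-plane $\sigma\,\mathrm{Im}\,y>0$, thus extend to entire functions. They satisfy $\psi_n=\psi_n^++\psi_n^-$. Define

$$
\begin{aligned}
K_{\sigma\tau}(x,y)&=\frac{\psi^\sigma_N(x)\psi^\tau_{N-1}(y)-\psi^\sigma_{N-1}(x)\psi^\tau_N(y)}{x-y},\\
D_{\sigma\tau}(x,y)&=\partial_xK_{\sigma\tau}+\tfrac N2\psi_N^\sigma(x)\psi_{N-1}^\tau(y)=\tfrac12\left[\partial_x-\partial_y+\tfrac N2(x-y)\right]K_{\sigma\tau}.
\end{aligned}\tag{8}
$$

For $y,y'$ in the half-planes $\tau,\tau'$, the Christoffel–Darboux identity gives

$$
\Pi^\perp r_y(x)=2\pi i\tau\sum_\sigma K_{\sigma\tau}(x,y),\qquad \int r_y\,\Pi^\perp r_{y'}=4\pi^2\tau\tau'K_{\tau\tau'}(y,y').\tag{9}
$$

Take $f=\prod_j(\lambda-x_j)/(\lambda-y_j)$ with distinct non-real points, and put $\mathsf C_{jk}=r_{y_k}(x_j)$. The space $fV$ consists of the elements of $V\oplus\mathrm{span}(r_{y_k})$ that vanish at every $x_j$. Multiplying by $f$ and discarding the components along the $r_{y_k}$ is a unitriangular map of $V$. Andréief's formula therefore gives, for the GUE,

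$$
\mathcal G[f]=\det\left[\Pi^\perp r_{y_k}(x_j)\right]/\det\mathsf C.\tag{10}
$$

For the GOE we use the skew form $\{h,\tilde h\}=\frac12\iint\mathrm{sgn}(x-x')h(x)\tilde h(x')$, for which $\{h,\tilde h'\}=\int h\tilde h$. If $N$ is odd, we adjoin to $V$ a vector $e_\infty$ with $\{h,e_\infty\}=\int h$. It is fixed by $f$ and has value zero at every point.

By de Bruijn's formula, $\mathcal G[f]^2$ is the ratio of the Gram determinants of $fV$ and $V$. Border the Gram matrix of $V\oplus\mathrm{span}(r_{y_k})$ by the evaluations at the $x_j$, and eliminate $V$. This yields

$$
\mathcal G[f]^2=(\det\mathsf C)^{-2}\det\begin{pmatrix}\{\hat r_{y_j},\hat r_{y_k}\}&\hat r_{y_j}(x_k)\\-\hat r_{y_k}(x_j)&\mathcal D(x_j,x_k)\end{pmatrix}.\tag{11}
$$

Here a hat denotes the component skew-orthogonal to $V$, and $\mathcal D$ is the kernel of the inverse Gram matrix of $V$.

Three facts determine the entries. First, $V$ is spanned by $\psi_0,\psi_0',\dots,\psi_{N-2}'$ and possibly $e_\infty$, so parity shows that $\hat\psi_N=\psi_N$ up to a multiple of $e_\infty$. Second, $\Pi^\perp h'=-\frac N2\psi_N\int\psi_{N-1}h$ for a function $h\in V$. Third, the derivative of a function orthogonal to $V$ is skew-orthogonal to $V$.

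Projecting $h'$ onto $V$ now identifies $\mathcal D$ as the kernel of $h\mapsto h'-\Pi^\perp h'$. Projecting $\partial_yr_y$ gives $\partial_y\hat r_y=-(\Pi^\perp r_y)'+\frac N2\chi_{N-1}(y)\hat\psi_N$. Hence, by (9),

$$
\begin{gathered}
\mathcal D=\sum_{\sigma,\tau}D_{\sigma\tau},\qquad \partial_y\hat r_y(x)=-2\pi i\tau\sum_\sigma D_{\sigma\tau}(x,y),\\
\partial_y\partial_{y'}\{\hat r_y,\hat r_{y'}\}=\int r_y\,\partial_{y'}\hat r_{y'}=-4\pi^2\tau\tau'D_{\tau\tau'}(y,y').
\end{gathered}\tag{12}
$$

There are no integration constants, because $r_y\to0$ as $y\to\pm i\infty$.

### 3.2. The two sheets

The only asymptotic input is the Liouville–Green approximation for parabolic cylinder functions [18]. Uniformly in closed substrips of $|\mathrm{Re}\,x|<2$,

$$
\begin{pmatrix}\psi_N^\sigma\\ \psi_{N-1}^\sigma\end{pmatrix}=\frac{(-1)^Ne^{i\sigma Np}}{\sqrt{4\pi\cos\theta}}\begin{pmatrix}e^{i\sigma\theta/2}\,[1+O(1/N)]\\ i\sigma e^{-i\sigma\theta/2}\,[1+O(1/N)]\end{pmatrix}.\tag{13}
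$$

In this strip $p'=\cos\theta$ has positive real part, so $p$ is a conformal coordinate. We regard $\sigma$ as a sheet label and write $P=(p,\sigma)$ and $Q=(q,\tau)$, where $q=p(y)$. Put $u=i\sigma e^{-i\sigma\theta}$ at $P$, and let $\tilde u$ be the same function at $Q$. Then $u=1/m(x)$ if $\sigma$ is the sign of $\mathrm{Im}\,x$, and $u=m(x)$ otherwise. Define

$$
\mathcal A(P,Q)=e^{iN(\sigma p+\tau q)}A(P,Q)=\begin{cases}2\pi iK_{\sigma\tau}/\sqrt{p'(x)p'(y)},&\beta=2,\\ 2\pi D_{\sigma\tau}/(Np'(x)p'(y)),&\beta=1.\end{cases}\tag{14}
$$

This kernel is symmetric for $\beta=2$ and antisymmetric for $\beta=1$. By (9), its only singularity lies at $p=q$ on opposite sheets. The principal part there is $\sigma/(p-q)$ for $\beta=2$ and $-\sigma/(iN(p-q)^2)$ for $\beta=1$.

Away from the singularity, (13) gives $A=S+O(1/N)$ locally uniformly, where

$$
S=\kappa(P)\kappa(Q)\frac{(u-\tilde u)^{2-\beta}}{u\tilde u-1},\qquad \kappa=\sigma e^{-i\sigma\theta/2}\times\begin{cases}e^{i\pi/4}/(\sqrt2\cos\theta),&\beta=2,\\ 1/(2\cos^{3/2}\theta),&\beta=1.\end{cases}\tag{15}
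$$

To each zero or pole of $f$, lying in the half-plane $\sigma$, we attach two functionals.

- For a zero, $\ell$ is evaluation on the sheet $-\sigma$, and $\ell^*$ is evaluation on the sheet $\sigma$.
- For a pole, $\ell^*=0$. The functional $\ell$ acts on the sheet $\sigma$, by evaluation if $\beta=2$ and by integration from $\sigma i\infty$ if $\beta=1$.

Equations (10)–(12) then become

$$
\mathcal G[f]^{2/\beta}=\mathcal P\det\left[\mathcal A(\ell_j+\ell_j^*,\ell_k+\ell_k^*)\right].\tag{16}
$$

For $\beta=2$ the rows are the zeros and the columns are the poles. For $\beta=1$ both run over all the points. The factor $\mathcal P$ is $(\det\mathsf C)^{-2/\beta}$ times the normalisations in (14) and constants.

### 3.3. A Fredholm determinant

Let $\zeta_c=p(z_c)$ and fix a small $\delta<(p(b)-p(a))/8$. Let $U$ be the rectangle extending $4\delta$ in each direction from $[p(a),p(b)]$, and let $U'$ be slightly larger. We draw the upper cut of (3) vertically from $\zeta_a$ to height $2\delta$, then horizontally, then down to $\zeta_b$. The lower cut is its mirror image.

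Let $\gamma_+$ be the counterclockwise loop on the sheet $+$ at distance $1/N$ from the upper cut. Let $\gamma_-$ be its clockwise mirror image on the sheet $-$, and let $\gamma$ be their union. The four parts of $\gamma$ within distance $\delta$ of the real axis will be called *dips*.

To approximate (3), partition each cut into short pieces, directed from $z_a$ to $z_b$ and from $\bar z_b$ to $\bar z_a$. For a piece from $x'$ to $x''$, place a pole at $x''$ and a partner zero at $x''+\nu(x'-x'')$. Perturb these points slightly if they are not distinct. As the partition is refined, the rational function converges to (3) uniformly away from the cuts. We always take this limit first, at fixed $N$.

Define the bilinear form

$$
\mathcal H(h,\tilde h)=\begin{cases}\dfrac1{2\pi i}\displaystyle\int_\gamma h\tilde h\,dp,&\beta=2,\\[2mm] \dfrac N{4\pi}\displaystyle\sum_\sigma\iint_{\gamma_\sigma\times\gamma_\sigma}\mathrm{sgn}(p,q)h(p)\tilde h(q)\,dp\,dq,&\beta=1.\end{cases}\tag{17}
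$$

The sign is positive when $p$ follows $q$ along the loop, starting from a base point outside the dips.

If $h$ is holomorphic inside $\gamma$, the residue theorem gives $\mathcal H(\mathcal A(\ell,\cdot),h)=\ell^*(h)$. Also $\mathcal A\mathcal H\mathcal A=0$ on $\gamma\times\gamma$, so $\mathcal A\mathcal H$ is nilpotent. The entries in (16) are therefore

$$
(\mathcal A+\mathcal A\mathcal H\mathcal A+\mathcal A\mathcal H\mathcal A\mathcal H\mathcal A)(\ell_j,\ell_k),
$$

where the middle term collects the residues at both points.

Put $\mathsf A_{jk}=\mathcal A(\ell_j,\ell_k)$, which section 4 shows to be invertible. Evaluating in two ways the determinant of the block operator

$$
\begin{pmatrix}\mathsf A&-\mathcal A(\ell,\cdot)\mathcal H\\ \mathcal A(\cdot,\ell)&1-\mathcal A\mathcal H\end{pmatrix},
$$

we obtain the exact factorisation

$$
\mathcal G[f]^{2/\beta}=\mathcal P\det\mathsf A\;\det(1-\mathcal A_f\mathcal H),\qquad \mathcal A_f=\mathcal A-\mathcal A(\cdot,\ell)\mathsf A^{-1}\mathcal A(\ell,\cdot).\tag{18}
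$$

The subscript $f$ will denote the same Schur complement for any kernel.

## 4. The replica-symmetric factor

On the sheet $\sigma$, let $\Lambda=1+(i\sigma N)^{-1}\partial_p$ if $\beta=1$, and let $\Lambda=1$ if $\beta=2$. The inverse of $\Lambda$ is defined by integration from $\sigma i\infty$. Put $B=\Lambda_P^{-1}\Lambda_Q^{-1}A$.

Up to non-zero factors, a pole now acts on $B$ by evaluation, and a zero acts by $\Lambda$ followed by evaluation. We keep the notation $\ell$ for these functionals, and write $\mathcal P\det\mathsf A=\mathcal P'\det\mathsf B$. The dressed kernel without its exponentials is $A_f=\Lambda_P\Lambda_QB_f$.

### 4.1. The leading kernel

Replace $B$ by $S$ and $\Lambda$ by $1$, and call the resulting matrix $\mathsf S$. It is evaluated by Cauchy's determinant for $\beta=2$. For $\beta=1$ we use Schur's identity

$$
\mathrm{Pf}\,\frac{u_j-u_k}{u_ju_k-1}=\prod_{j<k}\frac{u_j-u_k}{u_ju_k-1}.
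$$

We divide by the Cauchy determinant $\det\mathsf C$ and use $x-y=(m(x)-m(y))(1-1/(m(x)m(y)))$. What remains is the double product in (4), multiplied by one-point factors.

The factor of a zero in the half-plane $\sigma$ is proportional to $e^{-i\sigma Np}w^{-1}(1-m^2)^{1/\beta-1/2}$, and $e^{-i\sigma Np}w^{-1}$ has logarithmic derivative $Nm$. The factor of a pole is the reciprocal. Indeed $B$ and $S$ have the same leading singularity, so the whole expression tends to $1$ when every zero merges with its partner. Thus

$$
\mathcal P'\det\mathsf S=\mathcal G^{\rm RS}[f]^{2/\beta}.\tag{19}
$$

The same two identities give

$$
\frac{S_f}{S}=\begin{cases}\Phi(\tilde u)/\Phi(1/u),&\beta=2,\\ \Omega(u)\Omega(\tilde u),&\beta=1,\end{cases}\qquad \Omega(u)=\frac{\Phi(u)}{\Phi(1/u)},\tag{20}
$$

where

$$
\Phi(u)=\prod_j\frac{1-um(y_j)}{1-um(x_j)}\longrightarrow\left[\frac{(1-um_b)(1-u\bar m_a)}{(1-um_a)(1-u\bar m_b)}\right]^\nu .
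$$

### 4.2. The singular part of the kernel

Let $\mathcal L$ vanish on equal sheets and equal $\Lambda_p^{-1}(p-q)^{-1}$ on the sheets $(+,-)$. Extend it with the same symmetry as $A$. Let $\mathcal L^0$ be its value for $\Lambda=1$, and put

$$
E=\Lambda_P^{-1}\Lambda_Q^{-1}(A-\Lambda_P\Lambda_Q\mathcal L),\qquad E^0=S-\mathcal L^0 .
$$

The principal parts cancel, so both kernels are holomorphic, and $B=\mathcal L+E$. By the maximum principle, $A-\Lambda_P\Lambda_Q\mathcal L=E^0+O(1/N)$ also across the diagonal. By (13), this kernel grows at most polynomially along vertical lines in $x$. Integration against the decaying exponentials therefore gives $E=E^0+O(1/N)$ near the closure of $U'\times U'$.

Let $\mathsf L$ and $\mathsf L^0$ be the matrices of $\mathcal L$ and $\mathcal L^0$. Define the interpolation remainder $\mathcal Je=e-\mathcal L(\cdot,\ell)\mathsf L^{-1}\ell(e)$. Let $\mathcal J'$ be its analogue in the second variable, and $\mathcal J^0$ its value for $\Lambda=1$. For $\beta=2$ we have $\mathcal J=\mathcal J^0$ and $\mathsf L=\mathsf L^0$.

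We now compute $\mathcal J$ for $\beta=1$ on the sheet $+$. The other sheet is the mirror image, with $F$ below replaced by $1/F$. Identify $x_j,y_j$ with their images under $p$. We need $\mathcal Je$ to vanish at the upper $y_j$ and $\Lambda\mathcal Je$ to vanish at the lower $x_j$. The difference $\mathcal Je-e$ must be a combination of the upper $(p-x_j)^{-1}$ and the lower $\Lambda^{-1}(p-y_j)^{-1}$. Set

$$
\begin{gathered}
F=\prod_{\rm upper}\frac{p-y_j}{p-x_j}\prod_{\rm lower}\frac{p-x_j}{p-y_j},\\
v=\frac{F'}{iNF}\longrightarrow\frac{\nu}{iN}\sum_c\epsilon_c\left(\frac1{p-\zeta_c}+\frac1{p-\bar\zeta_c}\right),
\end{gathered}\tag{21}
$$

with $\epsilon_a=-1$ and $\epsilon_b=1$. Then $\mathcal J^0e=Fh$, where $h$ is the Cauchy integral of $e/F$ over $\partial U'$. For $\beta=2$ the same formula holds, with $F$ replaced by one of its two products or by the reciprocal of one.

On the real line, $\|v\|_\infty=O(1/N\eta)$ and $\|v\|_2=O(1/N\sqrt\eta)$. On the Hardy space $H^2$ of the upper half-plane, $\Lambda$ is the Fourier multiplier $1+k/N\ge1$. If $\Pi_+$ is the orthogonal projection onto $H^2$, it follows that $G=(\Lambda+\Pi_+v)^{-1}$ has norm at most $2$.

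Let $[\,\cdot\,]_\pm$ denote the sum of the principal parts at the poles of $v$ in the half-plane $\pm$. We claim that

$$
\begin{gathered}
\mathcal Je=F(h+h_1),\qquad h_1=-G[vh]_-,\\
F^{-1}\Lambda\mathcal Je=\Lambda h+vh-[vh]_-+[vh_1]_+ .
\end{gathered}\tag{22}
$$

The second line follows from the first because $\Pi_+vh_1=vh_1-[vh_1]_+$. Its right-hand side is holomorphic in the lower half of $U$, so both vanishing conditions hold. After removal of its poles at the upper $x_j$, the difference $\mathcal Je-e$ lies in $H^2$. Applying $\Lambda$ to it gives a rational function whose only poles are simple ones at the lower $y_j$. This proves the claim. It also shows that $\mathsf L$ is invertible, since arbitrary data can be interpolated.

Functions in $H^2$ satisfy $|h_1(p)|\le\|h_1\|_2/\sqrt{\mathrm{Im}\,p}$. For bounded $e$ we get $h_1(\zeta_c)=O(1/N\eta)$, and so

$$
F^{-1}\Lambda\mathcal Je=h+O(1/N)+\sum_c\frac{O(1/N)}{p-\zeta_c},\tag{23}
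$$

with error terms holomorphic in $U$.

Formula (22) also applies to $e=(p-q)^{-1}$, with $h=1/(F(q)(p-q))$. This gives the dressed singular part on the sheets $(+,-)$:

$$
\begin{aligned}
\frac{F(q)}{F(p)}\Lambda_P\Lambda_Q\mathcal L_f={}&\frac1{p-q}-\frac1{iN(p-q)^2}+\frac{\nu}{iN(p-q)}\sum_c\epsilon_c\left(\frac1{p-\zeta_c}+\frac1{q-\bar\zeta_c}\right)\\
&+\sum_{c,c'}\frac{O(1/\eta)}{N^2(p-\zeta_c)(q-\bar\zeta_{c'})},
\end{aligned}\tag{24}
$$

where the last numerators are constants.

We can also compare the determinants. By Cramer's rule, moving an upper zero from $x_j$ to $q$ multiplies $\det\mathsf L_{+-}$ by minus the residue of $\mathcal J(\cdot-q)^{-1}$ at $x_j$. Dividing by the same quantity for $\Lambda=1$ leaves $1+h_1(x_j)/h(x_j)$. Differentiation at $q=x_j$ gives

$$
\left|\partial_{x_j}\ln\frac{\det\mathsf L_{+-}}{\det\mathsf L^0_{+-}}\right|=\left|\left(G\,\Pi_+\frac{v}{\cdot-x_j}\right)(x_j)\right|\le\frac{C}{N\sqrt\eta\,(\mathrm{Im}\,x_j)^{3/2}} .
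$$

Slide all the upper zeros onto their partners, avoiding collisions. The bounds on $v$ persist. At the end the ratio tends to $1$, because the same Cauchy blocks dominate both determinants. The total change of the logarithm is bounded by an integral of the last expression along the cut, whence

$$
\det\mathsf L/\det\mathsf L^0=1+O(1/N\eta).\tag{25}
$$

### 4.3. The regular part of the kernel

Define an operator $\mathcal E$ on holomorphic functions by

$$
\mathcal Ee(P)=E(P,\ell)\mathsf L^{-1}\ell(e)=\sum_\tau\frac{\pm1}{2\pi i}\oint_{\partial U}E\big(P,(q,-\tau)\big)\,\Lambda\mathcal Je(q,\tau)\,dq .
$$

The second equality holds because $\Lambda\mathcal L(\cdot,\ell)$ is, up to sign, the Cauchy kernel representing $\ell$. The formulas for perturbing a determinant and an inverse give

$$
\det\mathsf B=\det\mathsf L\,\det(1+\mathcal E),\qquad B_f=\mathcal L_f+(\mathcal J\otimes\mathcal J')\left[(1+\mathcal E)^{-1}E\right].\tag{26}
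$$

View $\mathcal E$ as an integral operator on two copies of $\partial U'$. Its kernel is bounded. By (23), it differs by $O(1/N)$ from the kernel of the corresponding operator $\mathcal E^0$ for $S$.

Now $\det(1+\mathcal E^0)=\det\mathsf S/\det\mathsf L^0$. By the identities of section 4.1, this ratio is a product of one-point and two-point factors, each holomorphic and non-zero on the closure of $U'$. Each zero and its partner enter with opposite exponents. The logarithm of the ratio is therefore bounded, uniformly in $\eta$ and in the partition.

It follows that $1+\mathcal E^0$ has a bounded inverse, and that the determinant and inverse of $1+\mathcal E$ differ from those of $1+\mathcal E^0$ by $O(1/N)$. All these objects converge as the partition is refined, since they involve $F$ and $v$ only away from the cuts. Combining (18), (19), (25) and (26), we find

$$
\left(\mathcal G_N/\mathcal G_N^{\rm RS}\right)^{2/\beta}=[1+O(1/N\eta)]\,\det(1-\mathcal K\mathcal H).\tag{27}
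$$

Here

$$
\mathcal K(P,Q)=\omega(P)\hat A(P,Q)\omega(Q),\qquad \hat A=A_fS/S_f,\qquad \omega=e^{i\sigma Np}\,\Omega^{1/\beta}.
$$

For $\beta=2$ we have conjugated the kernel by a multiplication operator.

In each variable, $S_f/S$ has the same zeros and poles in $U$ as the rational prefactor produced by $\mathcal J$. Their quotient is holomorphic, and it is bounded together with its reciprocal. Call $o_a=\zeta_a$ on the sheet $+$ and $o_b=\bar\zeta_b$ on the sheet $-$ the *active* points, and call their dips active. Equations (22)–(24) and (26) give three properties.

**(A)** On $\gamma\times\gamma$, the kernel $\hat A$ is $O(1)$ on equal sheets and $O(1/\eta)$ on opposite sheets.

**(B)** Within distance $3\delta$ of active points $o_c$ and $o_{c'}$, the function $[(p-o_c)(q-o_{c'})]^{2-\beta}(\hat A-S)$ is holomorphic and $O(1/N)$.

**(C)** For $\beta=1$, the integral of $\hat A(P,Q)\omega(Q)$ over any dip is $O(e^{-N\delta/2})$. This holds for $P$ on $\gamma$ or on a circle of radius $2\delta$ about an active point.

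For (C), note that the integrand is the $q$-derivative of $e^{i\tau Nq}\Lambda_PB_f/(i\tau N\Omega(u))$. By (22), this is at most $N^Ce^{-N\delta}$ at the ends of the dip.

## 5. The symmetry-breaking factor

On a dip with centre $o$, use the variable $\xi=2i\sigma N(p-o)$, which runs along a Hankel contour around the negative axis. We expand the factors of (20) at an active point. At $o_a$ they are, to leading order,

$$
1-um_a\simeq\frac{\xi}{4N\cos^2\theta_a},\qquad 1-|m_a|^2\simeq\frac\eta{\cos\theta_a},\qquad |1-m_a^2|^2\simeq4\cos^2\theta_a ,
$$

and the factors involving $m_b$ combine to $R^2$. The point $o_b$ is the mirror case. For bounded $\xi$ we obtain

$$
\omega=\omega_c\,e^{\xi/2}\xi^{-\nu/\beta}[1+o(1)],\qquad \omega_c^2=e^{2i\sigma No_c}\left(\frac{\mathcal N_c^2R^2}{2s_c}\right)^{2\nu/\beta}.\tag{28}
$$

On the whole dip, $|\omega|\le C|\omega_c||\xi|^Ce^{-|\xi|/2}$. On the other two dips the same bound holds with $|\omega_c|$ replaced by $e^{-N\mathrm{Im}\,\zeta_c}(\eta/N)^{\nu/\beta}$. On the rest of $\gamma$, $|\omega|\le N^Ce^{-N\delta}$.

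### 5.1. Reduction to a finite matrix

Fix an integer $d\ge4\nu+2$. For $0\le j<d$, define functions supported on the active dips by

$$
\varphi_{c,j}=\omega\left[(p-o_c)^j-\frac{\alpha_{c,j}}{p-o_c}\right].
$$

For $\beta=2$ take $\alpha_{c,j}=0$. For $\beta=1$ choose $\alpha_{c,j}$ so that $\varphi_{c,j}$ has zero integral. This is possible, with $\alpha_{c,j}=O(N^{-j-1})$, because the Hankel integral of $e^{\xi/2}\xi^{-\nu-1}$ is proportional to $1/\Gamma(\nu+1)\neq0$.

Let $\mathsf a$ be the matrix of Laurent coefficients of $\hat A$ at the active points, of orders $0\le j,j'<d$. By (B), it differs by $O(1/N)$ from the matrix of Taylor coefficients of $S$. Write

$$
\mathcal K=\sum\varphi_{c,j}\,\mathsf a_{cj,c'j'}\,\varphi_{c',j'}+\mathcal W .\tag{29}
$$

Let $\varrho=e^{-|\xi|/4}$ on the dips and $\varrho=e^{-N\delta/2}$ elsewhere. We measure kernels by $\|\mathcal W\|=\sup|\mathcal W(P,Q)|/(N\varrho(P)\varrho(Q))$. The blocks of $\mathcal W$ have the following norms.

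| Block | Norm |
|---|---|
| both dips active | $O(N^{-2})$ |
| one dip active, same endpoint | $o(1)$ |
| one dip active, different endpoints | $o(1/N)$ |
| neither dip active | $o(N^{-4\nu/\beta})$ |
| a variable outside the dips | exponentially small |

The last four rows follow from (A) and the bounds on $\omega$. In the third row, the two dips lie on the same sheet.

For $\beta=2$, the first row is Taylor's theorem. For $\beta=1$, expanding in one variable leaves a remainder $O(|p-o_c|^d)+\alpha/(p-o_c)$. Multiply it by $\omega$ and integrate over the dip. By (C) and the choice of $\alpha_{c,j}$, the term $\alpha/(p-o_c)$ is no larger than the first one on the scale $|p-o_c|\sim1/N$. Repeat this in the second variable for each Laurent coefficient, using (C) on the circles. The remainder is $O(N^{1-d})$ times powers of the variables $|\xi|$, while $|\omega_c|^2=O(N^{4\nu})$. This proves the first row.

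Thus $\|\mathcal W\|=o(1)$. The form $\mathcal H$ is $O(1/N)$ on functions bounded by $\varrho$. Hadamard's inequality gives $\det(1-\mathcal W\mathcal H)=1+o(1)$, and the Neumann series for the inverse converges. Consequently

$$
\det(1-\mathcal K\mathcal H)=[1+o(1)]\det(1-\mathsf a\mathsf M),\qquad \mathsf M=\mathcal H\big(\varphi,(1-\mathcal W\mathcal H)^{-1}\varphi\big).\tag{30}
$$

The entries of $\mathsf M$ are

$$
\mathsf M_{cj,c'j'}=\omega_c\omega_{c'}(2i\sigma_cN)^{-j}(2i\sigma_{c'}N)^{-j'}\frac1{2N}\left[\delta_{cc'}\mathsf M^{c}_{jj'}+o(1)\right],\tag{31}
$$

where $\sigma_a=+$ and $\sigma_b=-$. For $\beta=2$, Hankel's formula gives $\mathsf M^c_{jj'}=-i/\Gamma(\nu-j-j')$.

For $\beta=1$, the rescaled limit of $\varphi_{c,j}$ has zero integral. Counting dimensions shows that it is the derivative of $2e^{\xi/2}\xi^{-\nu}$ times a monic polynomial of degree $j$. Up to a unitriangular change of basis, we then get $\mathsf M^c_{jj'}=i\sigma_c(j'-j)/\Gamma(2\nu+1-j-j')$.

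We need one refinement. If $\beta=1$ and $\nu>1/4$, the error in (31) is $o(1/N)$ for $c\ne c'$. Indeed, by (C), the form $\mathcal H$ couples different dips only through exponentially small integrals. Every other term of the Neumann series leading from $a$ to $b$ contains a block from the first, third, fourth or fifth row of the table.

### 5.2. The dominant minors

For $\beta=2$ we expand by the Cauchy–Binet formula. For $\beta=1$, both $\mathsf a$ and $\mathsf M$ are antisymmetric and we use its Pfaffian version. In either case $\det(1-\mathsf a\mathsf M)=\Sigma^{2/\beta}$, where

$$
\Sigma=\sum_{I,J}\det(-\mathsf a)_{IJ}\det\mathsf M_{JI}\quad(\beta=2),\qquad \Sigma=\sum_I\mathrm{Pf}\,\mathsf a_I\,\mathrm{Pf}\,\mathsf M_I\quad(\beta=1).\tag{32}
$$

Equations (27) and (30) give $\mathcal G_N/\mathcal G_N^{\rm RS}=[1+o(1)]\Sigma$, once the sign is fixed for $\beta=1$. At fixed $N$, the quotient $\mathcal G_N/(\mathcal G_N^{\rm RS}\Sigma)$ is meromorphic in $\nu$, and its square is uniformly close to $1$ on a bounded interval. It is therefore continuous. It is close to $1$ at $\nu=0$, and hence on the whole interval.

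Put $\Theta_k(c)=|\omega_c|^{2k}N^{-2k^2/\beta}$. The natural terms in (32) use the first $2k/\beta$ indices at $a$ and the first $2l/\beta$ at $b$, with $I=J$. They are $O(\Theta_k(a)\Theta_l(b))$. We show that all other terms are $o(\max\Theta_k(a)\Theta_l(b))$, the maximum being over integers.

- Skipping an index costs a factor $1/N$, by (31).
- For $\beta=2$, the sets $I$ and $J$ may be divided differently between $a$ and $b$. The limiting minor in (31) then vanishes, so the term is small compared with the geometric mean of two natural sizes.
- For $\beta=1$, the set $I$ may have an odd number of indices at each endpoint. Since $\Theta_{k+1/2}=N^{1/2}(\Theta_k\Theta_{k+1})^{1/2}$, such a term could be too large by a factor $N$. But it contains an entry with $c\ne c'$, which supplies $o(1/N)$ when $\nu>1/4$. When $\nu\le1/4$, all entries of $\mathsf M$ tend to zero and $\Sigma\to1$ directly.

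Moreover $|\omega_c|^2=o(N^{4\nu/\beta})$. Hence $\Theta_k=o(\Theta_{k-1})$ for $k\ge\nu+\frac12$, and these orders can be dropped too.

It remains to evaluate the natural terms. The minors of $\mathsf a$ are confluent limits of the Cauchy and Schur identities. On both sheets $(du/dp)/(1-u^2)=1/(4\cos^3\theta)$. Each endpoint therefore contributes

$$
i^k(4\cos^3\theta_c)^{-k^2}\quad(\beta=2),\qquad e^{-i\sigma_ck\theta_c}(4\cos^3\theta_c)^{-2k^2}\quad(\beta=1).
$$

Between the two active points $(u-\tilde u)/(u\tilde u-1)\to1/R$, which gives a further factor $R^{-4kl/\beta}$.

For $\mathsf M$ we use the Laguerre–Selberg evaluations [2]

$$
\begin{aligned}
\det[\Gamma(\alpha+j+j')]_{0\le j,j'<k}&=\prod_{j=0}^{k-1}j!\,\Gamma(\alpha+j),\\
\mathrm{Pf}[(j'-j)\Gamma(\alpha+j+j')]_{0\le j,j'<2k}&=\prod_{j=0}^{k-1}(2j+1)!\,\Gamma(\alpha+2j+1),
\end{aligned}
$$

and the reflection formula for $\Gamma$. Each endpoint contributes $\omega_c^{2k}(2N)^{-2k^2/\beta}C_k$, multiplied by $i^{-k}$ if $\beta=2$, where

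$$
C_k=\prod_{j=1}^k\frac{\Gamma(2j/\beta)}{\Gamma(2(\nu+1-j)/\beta)}.\tag{33}
$$

These constants are positive for $k<\nu+\frac12$, so the retained terms do have the sizes $\Theta_k(a)\Theta_l(b)$.

Finally, $2i\sigma_cNo_c=2i\sigma_cNp(c)-s_c+O(N\eta^2)$. The error is harmless if $\eta\le N^{-2/3}$. For larger $\eta$, only the term $k=l=0$ survives.

## 6. The characteristic function and its transitions

Collecting the factors above, we have proved the following.

**Theorem.** *Fix $\beta\in\{1,2\}$, $-2<a<b<2$ and $\mu=2\pi\nu>0$. As $N\to\infty$ with $\eta\to0$ and $N\eta\to\infty$,*

$$
\frac{\mathcal G_N(\mu,\eta)}{\mathcal G^{\rm RS}_N(\mu,\eta)}=\sum_{0\le k,l<\nu+1/2}[1+o(1)]\;T_k(a)\,\overline{T_l(b)}\;R^{\,4(\nu k+\nu l-kl)/\beta},\tag{34}
$$

*where, with the notation of (7) and (33),*

$$
T_k(c)=C_k\;\mathcal N_c^{\,2k(2\nu-k)/\beta}\,(2s_c)^{-2k\nu/\beta}\,e^{-ks_c+ik\phi_c}.\tag{35}
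$$

*The errors are uniform for $(a,b)$ in compact subsets of $\{-2<a<b<2\}$.*

For comparison, expanding (4) and (5) at small $\eta$ gives

$$
|\mathcal G_N^{\rm RS}|\sim\left(\frac{4s_as_b}{\mathcal N_a\mathcal N_bR^2}\right)^{2\nu^2/\beta},\qquad 2\pi\mathcal M=\phi_b-\phi_a-N\eta(b-a)+O(\eta+N\eta^2).\tag{36}
$$

### 6.1. An arbitrary interval

For $\mu\le\pi$, the sum (34) contains only the term $k=l=0$. The replica-symmetric formula is then asymptotically exact however slowly $N\eta$ diverges.

For $\mu>\pi$, consecutive terms satisfy

$$
|T_k/T_{k-1}|\asymp N^{2(2\nu+1-2k)/\beta}s_c^{-2\nu/\beta}e^{-s_c}.
$$

As $\eta$ decreases, the dominant order at the endpoint $c$ therefore jumps from $k-1$ to $k$ at

$$
N\eta\sqrt{4-c^2}=\frac2\beta\Big[(2\nu+1-2k)\ln N-\nu\ln\ln N\Big]+O(1),\qquad 1\le k<\nu+\tfrac12 .\tag{37}
$$

Take $\eta=t\ln N/N$ with fixed $t>0$. A single term dominates (34), even at a critical value of $t$, where the power of $s_c$ decides in favour of the lower order. Together with (36), this proves eq. (1).

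The limit (1) is piecewise linear in $t$, and in this sense the transitions are of first order. The ratio $\mathcal G_N/\mathcal G_N^{\rm RS}$ tends to $1$ precisely when

$$
t\ge t_*=\frac{2(\mu/\pi-1)}{\beta\sqrt{4-\max(a^2,b^2)}} .\tag{38}
$$

For $t<t_*$ its modulus grows as a power of $N$. The endpoint nearer to a band edge breaks the symmetry first, and the threshold for the GOE is twice that for the GUE.

### 6.2. A symmetric interval

For $a=-L$ and $b=L$ we have $R=L/2$ and $T_k(-L)=\overline{T_k(L)}$, so the two endpoints undergo their transitions together. Let $\mu>\pi$ and put $X=(L/2)^{4\nu/\beta}\,\overline{T_1(L)}$. In the first window of (37), where $X$ is bounded,

$$
\mathcal G_N/\mathcal G_N^{\rm RS}=1+2X+(2/L)^{4/\beta}X^2+o(1).\tag{39}
$$

This polynomial has two simple non-zero roots. Changes of order $1/N$ in $\eta$ and $L$ shift $\ln|X|$ and $\arg X$ independently, by amounts of order one. Since (39) is locally uniform, a degree argument turns each root into a true zero.

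Thus, for fixed $\mu>\pi$, fixed $L_0\in(0,2)$ and all large $N$, the characteristic function vanishes at some real $L=L_0+O(1/N)$ and $\eta\sim t_*\ln N/N$. The replica-symmetric expression never vanishes.

### 6.3. The fractional part of the count

If the principal logarithm is applied to the whole ratio of determinants, as in [1], one obtains $I_{N,\eta}$ only modulo $1$. The Fourier coefficients of this variable are the values of $\mathcal G_N$ at $\mu=2\pi n$.

Fix $n\ge1$. Suppose that $N\eta\to\infty$ and $\eta\le t\ln N/N$, where $t\sqrt{4-c^2}<2/\beta$ at both endpoints. The term $k=l=n$ then dominates (34). Since $C_n=1$ when $\nu=n$, all the powers and constants cancel against (36), leaving

$$
\mathcal G_N(2\pi n,\eta)=[1+o(1)]\exp\left\{-nN\eta\left[\sqrt{4-a^2}+\sqrt{4-b^2}+i(b-a)\right]\right\}.\tag{40}
$$

These are the Fourier coefficients of a wrapped Cauchy law, and they do not depend on $\beta$. Each coefficient thus passes from its Gaussian value to its Cauchy value through $n$ transitions per endpoint.

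Equation (40) also checks the constants. For $n=1$, its modulus agrees with the exact free-fermion result of [12]. Its form agrees with the Cauchy law for the trace of the resolvent on the real axis [19].

## 7. Final remarks

We have located the regulariser at which the replica-symmetric characteristic function of [1] stops being correct, for bulk intervals of the GOE and the GUE. The symmetry-breaking terms carry the factor $e^{-ks_c}$, so they are invisible at every order of an expansion in $1/N\eta$. They nevertheless take over, because for $|\mu|>\pi$ the Gaussian they compete with is even smaller. Replica calculations in which $N\to\infty$ is taken before $\eta\to0$ cannot detect this effect.

The proof does not cover bounded $N\eta$, counting fields that grow with $N$, or endpoints at or beyond the band edges. In particular, it does not cover the index. Nor does it identify the terms of (34) with saddle points of the replica action of [1], although they have the oscillations expected from [13].

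The exponent in (1) makes sense for every $\beta>0$, and we conjecture that it holds for all Gaussian $\beta$-ensembles. Whether it holds for non-invariant ensembles, such as random regular graphs, is open.
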